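\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CS}{\widehat{\mathrm{CS}}_{n,\alpha}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Afl}{A^{\mathrm{flat}}}
\newcommand{\Atr}{A^{\mathrm{trim}}}
\newcommand{\Dfl}{D^{\mathrm{flat}}}
\newcommand{\Dtr}{D^{\mathrm{trim}}}

\title{Confidence sets of the mode that shrink\\ without regularity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
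\maketitle

\begin{abstract}
A confidence interval for the mode of a unimodal distribution on the line shrinks only as fast as the peak of the density allows. We ask whether a condition on the peak is also needed for $\gamma$-unimodal distributions on $\R^d$. It can be dropped precisely when $\gamma<d$. In that case we construct a convex, finite sample valid confidence set with the volume of a ball of radius $O(n^{-1/\gamma})$, lying within $O(n^{-1/\gamma})$ of an affine subspace of dimension $\lfloor\gamma\rfloor$. If $\gamma$ is not an integer, its $\gamma$-dimensional Hausdorff content is $O(1/n)$. These bounds hold for every $\gamma$-unimodal distribution, contain no factor of $\log n$, and have constants that do not depend on $d$. With matching lower bounds, we determine the minimax rate of the $t$-dimensional content for all $\gamma>0$ and $0<t\le d$. In particular, the optimal volume is of order $n^{-d/\gamma}$ for $\gamma<d$ and of order one for $\gamma\ge d$.
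\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

Let $\gamma>0$. Following \cite{OS70}, the distribution $F$ of a random vector $X\in\R^d$ is called $\gamma$-unimodal about $\theta$ if $u\mapsto u^\gamma\,\mathbb{E}[g(u(X-\theta))]$ is non-decreasing on $(0,\infty)$ for all bounded Borel $g\ge0$. They proved that this is equivalent to a representation
\begin{equation}\label{eq:rep}
X\stackrel{d}{=}\theta+U^{1/\gamma}Z,\qquad U\sim\mathrm{Uniform}(0,1)\ \text{independent of } Z.
\end{equation}
We write $M_\gamma(F)$ for the set of all such $\theta$ and call its elements modes. The case $\gamma=d$ is star unimodality, and $\gamma=d=1$ is ordinary unimodality. In general $\gamma$ and $d$ are unrelated. For example, the multivariate Laplace distribution is $2$-unimodal in every dimension. The law of $Z$ in \eqref{eq:rep} is arbitrary, so $F$ need not have a density, moments, symmetry or a unique mode.

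On the line, finite sample confidence intervals for the mode go back to \cite{Lanke74} and \cite{Edelman90}. Later approaches use multiscale tests \citep{DW08}, likelihood ratios under log-concavity \citep{DoW19} and e-values \citep{WR26}. For modes of smooth multivariate densities, see \cite{GPVW16} and \cite{Eckle16}. The closest work to ours is \cite{PK25}. They construct univariate sets that are valid at every sample size, and study their width when the density falls off like a power near the mode. They also obtain a valid set for the $\gamma$-unimodal model, by applying a univariate procedure to $\|X_i-\theta\|^\gamma$ for each candidate $\theta$. The size of that set is left open.

The rate results known to us all assume something beyond unimodality. For point estimation of a mode, the assumption describes the peak \citep{AQZ22}. For location estimation, the density is taken to be symmetric or known up to translation \citep{CV25,WG26}. This includes the classical rate $n^{-1/\gamma}$ for locating a pole $|x-\theta|^{\gamma-1}$, $\gamma<1$, of a known density \citep[Chapter VI]{IH81}. For ordinary unimodality, the uniform distribution shows that some such assumption is necessary. This paper asks the following question.
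\begin{quote}
\emph{For which $\gamma$ and $d$ does $\gamma$-unimodality alone allow a valid confidence set of the mode to shrink? How fast can it shrink, and in how many directions?}
\end{quote}

There is a simple reason to expect something when $\gamma<d$. By \eqref{eq:rep}, a ball of radius $r$ about a mode has mass at least of order $r^\gamma$. So the mode is likely to lie within $O(n^{-1/\gamma})$ of one of the $n$ observations, which confines it to a set of volume $O(n^{1-d/\gamma})$. We show that the optimal volume is smaller than this by a full factor of $n$.

\subsection{Contributions and Organization}
Put $k=\lfloor\gamma\rfloor$. For a fixed confidence level and scale, the results are as follows.
\begin{enumerate}
\item For $\gamma<d$ we construct a set that covers all of $M_\gamma(F)$ with probability at least $1-\alpha$, for every $n$. It is the product of a $k$-dimensional box with half-widths $w_1\ge\dots\ge w_k$ and a $(d-k)$-dimensional ball of radius $w\le w_k$. For non-integer $\gamma$ it satisfies
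\begin{equation}\label{eq:law}
w_1\cdots w_k\,w^{\gamma-k}=O(1/n),
\end{equation}
uniformly in $F$ and $d$. The set may be long, but then it is correspondingly thin. A variant covers integer $\gamma$.
\item Every shape allowed by \eqref{eq:law} is needed. For each box with $w_1\cdots w_kw^{\gamma-k}\le c/n$, there is a distribution under which any valid confidence set is likely to contain half of the box.
\item We find the minimax rate, in both $n$ and $\alpha$, of the $t$-dimensional Hausdorff content of a valid confidence set, for all $\gamma>0$ and $0<t\le d$.
\item We show that the reduction to the distances $\|X_i-\theta\|^\gamma$ can lose a power of $n$ in volume, whichever univariate procedure is used.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:methods} gives the construction, its guarantees and the lower bounds. Section~\ref{sec:examples} contains examples and the comparison with the reduction to distances, and Section~\ref{sec:concl} lists open problems. Complete proofs are in the appendix.

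\section{Methods}\label{sec:methods}
Let $X_1,\dots,X_n$ be independent with distribution $F$, and let $\gamma$ be known. We call $\CS$ \emph{valid} if $\PP_F(\theta\in\CS)\ge1-\alpha$ for all $F$ and all $\theta\in M_\gamma(F)$. Confidence sets are taken to be jointly measurable in the data and $\theta$, and ties in our constructions are broken by fixed measurable rules. Balls $B(x,r)$ are closed and Euclidean, $\B=B(0,1)$, and $Pg=\int g\,dP$. We set
\[
\sigma(F)=\min\{r: F(B(x,r))\ge 1/2\text{ for some }x\},\qquad \varepsilon_n=\frac{\log(e/\alpha)}{n}.
\]

In Sections~\ref{sec:halving} and~\ref{sec:main} we assume $\gamma<d$ and fix a number $s$ with
\begin{equation}\label{eq:s}
k<s\le k+1\quad\text{and}\quad s\ge\gamma .
\end{equation}
If $\gamma$ is not an integer, $s=\gamma$ gives the strongest result. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\gamma,s)$ and may change from line to line.

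\begin{definition}
A \emph{tube} is a set which, in some orthonormal coordinate system with origin at its centre, has the form
\[
T=\{x\in\R^d:\ |x_i|\le w_i\text{ for } i\le k,\ \ \|(x_{k+1},\dots,x_d)\|\le w\},\qquad w_1\ge\dots\ge w_k\ge w>0.
\]
We put $w_i=w$ for $i>k$. The \emph{size} of $T$ is $|T|_s=(w_1\cdots w_k\,w^{s-k})^{1/s}$, so that $w\le|T|_s\le w_1$. The tube is \emph{admissible} if its centre is in $\B$ and $w_1\le2$.
\end{definition}
The quantity $|T|_s^s$ is the singular value function of \cite{Falconer88}.

\subsection{Two ways of halving a tube}\label{sec:halving}
Suppose that $P$ is a distribution on $\B$ and that we hold an admissible tube $T$ of size $\rho\le1$. We draw $m$ observations from $P$, with empirical distribution $P_m$. The aim is to find a tube of size $\rho/2$ that still contains $M_\gamma(P)\cap T$, using $m$ of order $\rho^{-\gamma}$.

We work in the coordinates of $T$. The construction uses small constants $\delta,\eta>0$, with $1/\delta$ an integer, and a large integer $p$. Define
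\[
\Lambda=\frac{4\sqrt{k+1}}{\delta},\qquad h=\frac{\sqrt{k+1}}{\delta}\,w,\qquad E=\Big\{x:\sum_{i=1}^d \frac{x_i^2}{w_i^2}\le\Lambda^2\Big\}.
\]
By the triangle inequality, the ellipsoid $E$ contains every point within distance $3h$ of $T$. Both ways of halving rest on the operator
\[
\cL_\theta g(x)=\gamma g(x)+\langle x-\theta,\nabla g(x)\rangle .
\]
If $\theta$ is a mode and $g\ge0$, then $P\cL_\theta g\ge0$ (Lemma~\ref{lem:basic}). This constraint is linear in $\theta$.

\paragraph{Flattening, for use when $E$ contains many observations.}
Let $\mathsf a(x)=(\Lambda w_ix_i)_{i\le d}$, which maps the unit ball onto $E$. Let $\widehat P$ be the empirical distribution of the images under $\mathsf a^{-1}$ of the observations in $E$. With $g_y(x)=1-\|x-y\|^2/4$ and $\tau=(ep)^{-\gamma/2}/(2p)$, put
\[
\Dfl=\{\theta:\ \|\theta\|\le1,\ \ \widehat P\cL_\theta(g_y^i)\ge-\tau\text{ for all }\|y\|\le 1\text{ and }1\le i\le p\},\qquad \Afl=\mathsf a(\Dfl)\cap\B .
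\]

\begin{lemma}\label{lem:flat}
Given $\delta=\delta(\gamma,s)$, there is $p=p(\gamma,s)$ for which the following hold.
\begin{enumerate}
\item[(a)] For every sample that meets $E$, the set $\Afl$ lies in an admissible tube of size $\rho/2$.
\item[(b)] Given that exactly $N\ge1$ observations fall in $E$, we have $M_\gamma(P)\cap T\subset\Afl$ with conditional probability at least $1-Ce^{-cN}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:flat}. It shows that every point of $\Dfl$ has much empirical mass nearby, so that $\Dfl$ cannot contain a large $(k+1)$-dimensional simplex. The statistics involved are moments of bounded order, which concentrate at a rate free of $d$.

\paragraph{Trimming, for use when $E$ contains few observations.}
Let $q$ be the number of $i\le k$ with $\delta w_i\ge w$. If $q=0$, put $\Atr=\emptyset$. Otherwise identify $\R^q$ with the span of the first $q$ axes. Cut $\prod_{i\le q}[-w_i,w_i]$ into $\delta^{-q}$ congruent cells with half-widths $\delta w_i$. For a cell $Q$ with centre $y^Q$, let $\xi_i=(y_i-y^Q_i)/(\delta w_i)$ and define probability densities on $\R^q$ by
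\[
\mu_{Q,i,\pm}(y)\ \propto\ (1\pm\xi_i/2)\prod_{l\le q}(1-\xi_l^2)_+^2,\qquad i\le q .
\]
Let $\mathcal M$ be the collection of these $2q\delta^{-q}$ densities.

Next we define a regularised version $\Gamma$ of the Riesz kernel $\|x\|^{-\gamma}$. Put $(r_*,2\kappa)=(w,\gamma-k)$ if $s=\gamma$, and $(r_*,2\kappa)=(\rho,\min\{\gamma,s-\gamma\})$ if $s>\gamma$. Let $\Gamma(x)=\phi(\chi(\|x\|))$, where
\[
\phi(z)=z^{-\gamma}\Big(1+\frac{1}{1+(z/r_*)^{\kappa}}\Big),\qquad
\chi(r)=\begin{cases}h,& r\le h,\\ h+(r-h)^2/(4h),&h\le r\le 3h,\\ r-h,& r\ge3h.\end{cases}
\]
For $\mu\in\mathcal M$ and $u\in\R^q$, let
\[
S_{\mu,u}(x)=\int_{\R^q}\Gamma(x-y)\,\operatorname{div}\{\mu(y)(y-u)\}\,dy .
\]
Finally, put
\[
\Dtr=\Big\{u\in\prod_{i\le q}[-w_i,w_i]:\ P_mS_{\mu,u}>0\text{ for all }\mu\in\mathcal M\Big\},
\]
and let $\Atr$ consist of those $\theta\in T\cap\B$ for which $(\theta_1,\dots,\theta_q)$ is in the closure of $\Dtr$.

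\begin{lemma}\label{lem:trim}
There are $\delta$ and $\eta$, depending only on $(\gamma,s)$, for which the following hold.
\begin{enumerate}
\item[(a)] For every sample, the set $\Atr$ lies in an admissible tube of size $\rho/2$.
\item[(b)] If $P(E)\le2\eta\rho^\gamma$, then $M_\gamma(P)\cap T\subset\Atr$ with probability at least $1-Ce^{-cm\rho^\gamma}$.
\end{enumerate}
\end{lemma}
After integration by parts, $P_mS_{\mu,u}>0$ says that the empirical potential $y\mapsto P_m\Gamma(\cdot-y)$ increases towards $u$, on average over $y\sim\mu$. A function cannot increase in all directions at once, and this gives (a). The population potential does increase towards a mode, up to an error controlled by $P(E)$, and this gives (b). The details are in Appendix~\ref{app:trim}. The use of Riesz potentials to bound the size of a set is classical in geometric measure theory \citep{Mattila95}.

\subsection{Confidence set of the mode by repeated halving}\label{sec:main}
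Algorithm~\ref{alg:main} starts from a ball found with half of the data, and then halves repeatedly using fresh observations. The scheme is modelled on cutting-plane methods in convex optimisation \citep{NY83}. The batch sizes grow essentially geometrically, so the total cost is of the order of the last batch. This is why no factor of $\log n$ appears.

\begin{algorithm}[ht]
\caption{Confidence set for the modes of a $\gamma$-unimodal distribution, $\gamma<d$}\label{alg:main}
\KwIn{Observations $X_1,\dots,X_n$, level $1-\alpha$, index $\gamma$, and $s$ as in \eqref{eq:s}}
\KwOut{A convex set $\CS$}
Let $C_0=C_0(\gamma,s)$ be a large constant. If $n<C_0\log(e/\alpha)$, return $\R^d$.\\
Let $n_0=\lfloor n/2\rfloor$. Find the smallest ball $B(\widehat x,\widehat r)$ that is centred at one of $X_1,\dots,X_{n_0}$ and contains at least $n_0/3$ of them. Put $\widehat R=8\max\{1,\gamma\}\,\widehat r$. If $\widehat R=0$, return $\{\widehat x\}$.\\
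Among the points $(X_i-\widehat x)/\widehat R$ with $i>n_0$, retain the $n_1$ points that lie in $\B$.\\
Let $J\ge0$ be the largest integer such that $\sum_{\ell=0}^{J-1}m_\ell\le n_1$, where $m_\ell=\lceil C_0\,2^{\ell\gamma}\{\log(1/\alpha)+J-\ell\}\rceil$. Let $T_0$ be a tube centred at $0$ with all $w_i=1$.\\
For $\ell=0,\dots,J-1$, apply Section~\ref{sec:halving} with $T=T_\ell$, $\rho=2^{-\ell}$ and the next $m_\ell$ retained points. If at least $\eta m_\ell\rho^\gamma$ of them are in $E$, put $A=\Afl$, and otherwise put $A=\Atr$. Let $T_{\ell+1}$ be an admissible tube of size $\rho/2$ containing $A$.\\
Return $\widehat x+\widehat R\,T_J$.
\end{algorithm}

\begin{theorem}\label{thm:valid}
Let $F$ be any $\gamma$-unimodal distribution on $\R^d$, where $\gamma<d$. For all $n\ge1$ and $\alpha\in(0,1)$, the output of Algorithm~\ref{alg:main} satisfies
\[
\PP_F\big(M_\gamma(F)\subset\CS\big)\ge1-\alpha .
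\]
\end{theorem}
Thus all modes are covered simultaneously, which \cite{WR26} call a strong confidence set. The size guarantee requires no further assumption.

\begin{theorem}\label{thm:size}
In the setting of Theorem~\ref{thm:valid}, let $n\ge C_0\log(e/\alpha)$. With probability at least $1-\alpha/2$, the output is either a single point or a tube with
\begin{equation}\label{eq:size}
(w_1\cdots w_k\,w^{s-k})^{1/s}\le C\sigma(F)\,\varepsilon_n^{1/\gamma}\qquad\text{and}\qquad w_1\le C\sigma(F).
\end{equation}
On this event, $\CS$ is within distance $C\sigma(F)\varepsilon_n^{1/\gamma}$ of a $k$-dimensional affine subspace, and its volume is at most that of a ball of radius $C\sigma(F)\varepsilon_n^{1/\gamma}$. The constants do not depend on $d$ or $F$.
\end{theorem}
For $s=\gamma$, the bound \eqref{eq:size} is \eqref{eq:law}. Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Lower bounds and minimax rates}\label{sec:lower}
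Theorem~\ref{thm:size} controls a product of the half-widths. The next result shows that every way of dividing this product among the axes is forced by some distribution.

\begin{theorem}\label{thm:lower}
Let $j$ be an integer with $\gamma<j\le d$. Let $K=\prod_{i\le j}[-w_i,w_i]\subset\R^j\subset\R^d$, where $1\ge w_1\ge\dots\ge w_{k+1}=\dots=w_j=w>0$, and let $\nu_K$ be the uniform distribution on $K$. There is a $\gamma$-unimodal $F$ supported on $[-3,3]^j$ such that every valid confidence set satisfies
\[
\PP_F\big(\nu_K(\CS)\ge1/2\big)\ \ge\ \exp\big(-Cn\,w_1\cdots w_k\,w^{\gamma-k}\big)-2\alpha ,
\]
where $C$ depends only on $(\gamma,j)$.
\end{theorem}
The proof, in Appendix~\ref{app:lower}, uses a density proportional to $\operatorname{dist}(x,K)^{\gamma-j}$ outside $2K$. It can be completed inside $2K$ so as to have its mode at any chosen point of $K$. We then average the coverage requirement over $K$, as in \cite{Pratt61}.

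To summarise the upper and lower bounds, we use the Hausdorff content
\[
\cH^t(A)=\inf\Big\{\sum_ir_i^t:\ A\subset\bigcup_iB(x_i,r_i)\Big\}.
\]
For $t=d$ this is the volume divided by that of the unit ball. Let $\mathcal R_{n,\alpha}(t)$ be the infimum of all $\Delta$ for which some valid confidence set has $\PP_F(\cH^t(\CS)\le\Delta)\ge1-\alpha$ for every $\gamma$-unimodal $F$ with $\sigma(F)\le1$.

\begin{theorem}\label{thm:minimax}
Let $\gamma>0$, $d\ge1$, $0<t\le d$ and $\alpha\le1/10$. There are $c,C>0$, depending only on $(\gamma,t)$, such that for $n\ge C\log(e/\alpha)$,
\[
c\,\varepsilon_n^{\beta(t)}\le\mathcal R_{n,\alpha}(t)\le C\,\varepsilon_n^{\beta(t)},\qquad
\beta(t)=\begin{cases}0,&t\le k,\\ (t-k)/(\gamma-k),&k<t\le\gamma,\\ t/\gamma,&t>\gamma.\end{cases}
\]
\end{theorem}
The proof is in Appendix~\ref{app:minimax}. Taking $t=d$ answers the question of Section~\ref{sec:intro}. The optimal volume is of order $n^{-d/\gamma}$ when $\gamma<d$, and it does not shrink when $\gamma\ge d$. The exponent therefore jumps from $1$ to $0$ as $\gamma$ reaches $d$. For non-integer $\gamma<d$, the single choice $s=\gamma$ attains the optimal rate for all $t$ at once.

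\begin{remark}\label{rem:unique}
The lower bounds do not come from non-uniqueness of the mode. They remain true if both coverage and size are required only for distributions with a unique mode. For the volume, one may further restrict to absolutely continuous distributions, which is the class considered by \cite{PK25}. See the end of Appendix~\ref{app:minimax}.
\end{remark}

\section{Examples and comparison}\label{sec:examples}
For $\gamma<1$ a tube is a ball, so the mode is located to within $O(n^{-1/\gamma})$ in any dimension. For $\gamma=3/2$, the set is a needle of length $2w_1$ and radius $w$ with $w_1\sqrt w=O(1/n)$. The extreme cases are $w_1\asymp w\asymp n^{-2/3}$, and $w_1\asymp1$ with $w\asymp n^{-2}$.

As a further example, let $X=\theta+\sqrt G\,Y$, where $G$ has a gamma distribution with shape $\lambda$ and $Y$ is any independent random vector. The density of $\sqrt G$ is proportional to $x^{2\lambda-1}$ times a decreasing function. Hence $\sqrt G$ is $2\lambda$-unimodal by Lemma~\ref{lem:basic}(d), and so is $X$ by \eqref{eq:rep}. Theorem~\ref{thm:size} applies whenever $d>2\lambda$, with no knowledge of the law of $Y$.

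We now compare with the reduction of \cite{PK25}. Let $\mathcal A$ be any univariate procedure that covers $0$ with probability at least $1-\alpha$ whenever its input is an i.i.d.\ sample from a density that is unimodal about $0$. Their confidence set is
\[
\CS^{\mathrm{rad}}=\big\{\theta:\ 0\in\mathcal A(\|X_1-\theta\|^\gamma,\dots,\|X_n-\theta\|^\gamma)\big\}.
\]

\begin{theorem}\label{thm:radial}
Let $d=2$, $1\le\gamma<2$ and $\alpha\le1/10$. For each $n$ there is an absolutely continuous $\gamma$-unimodal $F$ on the unit disc such that, for every $\mathcal A$, the area of $\CS^{\mathrm{rad}}$ is at least $1/(20n)$ with probability at least $3/5$.
\end{theorem}
Algorithm~\ref{alg:main} achieves area $O(n^{-2/\gamma})$ in this setting, which is smaller by a power of $n$. \cite{PK25} remark that optimality of $\mathcal A$ need not carry over to their multivariate set. Theorem~\ref{thm:radial}, proved in Appendix~\ref{app:radial}, shows that here no choice of $\mathcal A$ is optimal.

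\section{Conclusions and Future Directions}\label{sec:concl}
When $\gamma<d$, the shape constraint by itself determines the mode in all but $\lfloor\gamma\rfloor$ directions, with an accuracy that depends on $\gamma$ and not on $d$. We have found the resulting minimax rates for confidence sets and a finite sample valid procedure that attains them.

Three problems remain. First, our constants are large, and we make no claim about computational cost or performance at moderate $n$. A practical version would be useful. Second, we take $\gamma$ as known, and it is natural to seek a set that is valid for a large index and attains the rate of the true, smaller one. Third, for integer $\gamma$ we have the minimax rates but not an exact analogue of the shape relation \eqref{eq:law}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
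\begin{center}\Large\bf Appendix to ``Confidence sets of the mode that shrink without regularity assumptions''\end{center}

\section{Auxiliary results}\label{app:aux}
By \eqref{eq:rep}, affine maps preserve $\gamma$-unimodality and send modes to modes. By the definition, $\gamma$-unimodality about a given point is preserved under mixtures and under increasing $\gamma$. The next lemma collects other elementary consequences. Part (c) is a form of the argument of \cite{Edelman90}.

\begin{lemma}\label{lem:basic}
In (a)--(c), let $\theta\in M_\gamma(P)$.
\begin{enumerate}
\item[(a)] If $A$ is closed and convex, $\theta\in A$ and $P(A)>0$, then $\theta\in M_\gamma(P(\cdot\mid A))$.
\item[(b)] Suppose $P(\B)=1$. Then $\theta\in\B$, and $P(B(\theta,r))\ge(r/2)^\gamma$ for $r\le2$. Moreover $P\cL_\theta g\ge0$ for every $g\in C^1(\R^d)$ that is non-negative on $\B$.
\item[(c)] If $P(B(x,r))\ge1/4$, then $\|\theta-x\|\le8\max\{1,\gamma\}\,r$.
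\item[(d)] A density $f$ on $\R^j$ is $\gamma$-unimodal about $y$ if $u\mapsto u^{j-\gamma}f(y+uv)$ is non-increasing on $(0,\infty)$ for every $v\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=\theta+VZ$, where $V=U^{1/\gamma}$ has density $\gamma v^{\gamma-1}$ on $(0,1)$.

(a) Let $v_Z=\max\{v\in[0,1]:\theta+vZ\in A\}$. Then $X\in A$ if and only if $V\le v_Z$. Given $Z$ and this event, $V/v_Z$ has the law of $V$. So $X=\theta+(V/v_Z)(v_ZZ)$ is a representation \eqref{eq:rep} of the conditional law.

(b) Since $\B$ is closed and $V$ has support $[0,1]$, both $\theta$ and $\theta+Z$ lie in $\B$ almost surely. Thus $\|Z\|\le2$, which gives the bound on balls. Also,
\[
P\cL_\theta g=\gamma\,\mathbb E\int_0^1\frac{d}{dv}\{v^\gamma g(\theta+vZ)\}\,dv=\gamma\,\mathbb E\,g(\theta+Z)\ge0 .
\]

(c) We may assume $a=\|\theta-x\|>r$. Conditioning on $Z$,
\[
\frac14\le\PP(a-r\le V\|Z\|\le a+r)\le1-\Big(\frac{a-r}{a+r}\Big)^\gamma\le\max\{1,\gamma\}\frac{2r}{a+r}.
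\]

(d) We have $u^\gamma\mathbb E g(u(X-y))=\int g(v)\,u^{\gamma-j}f(y+v/u)\,dv$, which is non-decreasing in $u$.
\end{proof}

For a non-empty compact convex set $A$, let $\cV_j(A)$ be the largest $j$-dimensional volume of a $j$-simplex in $A$. We use the conventions $\cV_0=1$ and $0^0=1$, and put
\[
\Phi(A)=(k+1)!\;\cV_k(A)^{k+1-s}\,\cV_{k+1}(A)^{s-k}.
\]

\begin{lemma}\label{lem:fit}
Let $A\subset\B$ be non-empty, compact and convex, and let $0<\rho\le1$. If $\Phi(A)\le\rho^s$, then $A$ lies in an admissible tube of size $\rho$.
\end{lemma}
\begin{proof}
Pick $y_0\in A$. For $i=1,\dots,k+1$, let $y_i\in A$ be farthest from the affine hull of $y_0,\dots,y_{i-1}$, at distance $v_i$. Then $2\ge v_1\ge\dots\ge v_{k+1}$. Take $y_0$ as origin, and take axes by applying Gram--Schmidt to the $y_i-y_0$ and completing arbitrarily. Every $x\in A$ then has $\|(x_i,\dots,x_d)\|\le v_i$ for $i\le k+1$. The simplex on $y_0,\dots,y_j$ has volume $v_1\cdots v_j/j!$, so
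\[
v_1\cdots v_k\,v_{k+1}^{s-k}=(v_1\cdots v_k)^{k+1-s}(v_1\cdots v_{k+1})^{s-k}\le\Phi(A)\le\rho^s .
\]
By continuity, the tube with half-widths $\max\{v_i,a\}$ has size exactly $\rho$ for some $a\in[0,\rho]$. These half-widths are positive because $s>k$.
\end{proof}
The empty set lies in every tube. So for part (a) of Lemmas~\ref{lem:flat} and~\ref{lem:trim}, it suffices to show $\Phi(A)\le(\rho/2)^s$ when the compact convex set $A$ in question is non-empty.

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Direct calculation gives
\begin{equation}\label{eq:poly}
\cL_\theta(g_y^i)(x)=g_y(x)^{i-1}\Big\{\gamma g_y(x)-\frac i2\langle x-\theta,x-y\rangle\Big\},
\end{equation}
and $0\le g_y(x)\le1$ when $\|x\|,\|y\|\le1$.

(a) The set $\Dfl$ is compact and convex, because its constraints are affine in $\theta$. Fix $\theta\in\Dfl$ and let $a_i=\widehat Pg_\theta^i$, so that $a_0=1$. Taking $y=\theta$ in \eqref{eq:poly} gives $(\gamma+2i)a_i\ge2i\,a_{i-1}-\tau$. Since $\sum_{i\le p}1/i\le\log(ep)$, it follows that
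\[
a_p\ge\prod_{i=1}^p\Big(1+\frac\gamma{2i}\Big)^{-1}-p\tau\ge\frac12(ep)^{-\gamma/2}.
\]
On the other hand $g_\theta(x)^p\le e^{-p\|x-\theta\|^2/4}$. The integral of the latter over $\theta$ in any $(k+1)$-dimensional affine subspace is at most $(4\pi/p)^{(k+1)/2}$. Integrating the bound on $a_p$ over a simplex in $\Dfl$ therefore yields
\[
\cV_{k+1}(\Dfl)\le2(ep)^{\gamma/2}(4\pi/p)^{(k+1)/2}.
\]
This tends to $0$ as $p\to\infty$, because $k+1>\gamma$. Also $\cV_k(\Dfl)\le2^k$. The map $\mathsf a$ multiplies $j$-dimensional volumes by at most $\Lambda^jw_1\cdots w_j$. Hence
\[
\Phi(\Afl)\le(k+1)!\,2^k\Lambda^s\rho^s\,\cV_{k+1}(\Dfl)^{s-k}\le(\rho/2)^s
\]
for $p$ large enough.

(b) Given which observations fall in $E$, their images under $\mathsf a^{-1}$ are $N$ independent draws from a law $P'$ on the unit ball. Since $T\subset E$, Lemma~\ref{lem:basic}(a) shows that $\mathsf a^{-1}$ sends $M_\gamma(P)\cap T$ into $M_\gamma(P')$. By Lemma~\ref{lem:basic}(b), it suffices to show that, with the stated probability,
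\begin{equation}\label{eq:unif}
|(\widehat P-P')\cL_\theta(g_y^i)|\le\tau\quad\text{for all }\|\theta\|,\|y\|\le1\text{ and }i\le p .
\end{equation}
Let $v(x)=(1,x,\|x\|^2)\in\R^{d+2}$, so that $\|v(x)\|\le\sqrt3$ on the unit ball. Each of the $i$ factors in \eqref{eq:poly} has the form $\langle b,v(x)\rangle$ with $\|b\|\le C$. Their product is $\langle b_1\otimes\dots\otimes b_i,v(x)^{\otimes i}\rangle$. The left side of \eqref{eq:unif} is therefore at most $C\|(\widehat P-P')v^{\otimes i}\|$, in the Euclidean norm on tensors.

By \citet[Theorem 3.5]{Pinelis94}, the mean of $N$ independent centred vectors of norm at most $a$ in a Hilbert space has norm at least $x$ with probability at most $2e^{-Nx^2/(2a^2)}$. Apply this with $a=2\cdot3^{p/2}$ and $x=\tau/C$, and sum over $i\le p$. \qed

\section{Proof of Lemma~\ref{lem:trim}}\label{app:trim}
First suppose $q=0$, so that (a) is trivial. In this case $h\ge w_1\ge\rho$. If $T$ contains a mode $\theta$, then $P(E)\ge P(B(\theta,\rho))\ge(\rho/2)^\gamma$. We will choose $2\eta<2^{-\gamma}$, so the hypothesis of (b) forces $M_\gamma(P)\cap T=\emptyset$. From now on $q\ge1$.

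\paragraph{Proof of (a).}
Here $C_k$ denotes constants that depend only on $k$, and in particular not on $\delta$. The set $\Dtr$ is convex, because $S_{\mu,u}$ is affine in $u$.

Fix a cell $Q$, and let $u^{i,\pm}$ be the point with $\xi$-coordinates $\pm2q\,e_i$. The $2q$ densities attached to $Q$ have the same normalising constant, and
\[
\sum_{i\le q}\sum_\pm(1\pm\xi_i/2)(\xi\mp2q\,e_i)=2q\,\xi-2q\sum_{i\le q}\xi_ie_i=0 .
\]
Hence $\sum_{i,\pm}\mu_{Q,i,\pm}(y)(y-u^{i,\pm})=0$ for all $y$, and so $\sum_{i,\pm}S_{\mu_{Q,i,\pm},\,u^{i,\pm}}\equiv0$. Whatever the sample, the points $u^{i,\pm}$ cannot all belong to $\Dtr$.

Pass to the normalised coordinates $u_i/w_i$, in which $\Dtr\subset[-1,1]^q$. Every point of this cube is within $\sqrt q\,\delta$ of the centre of a cell, and hence within $3q\delta$ of all the points $u^{i,\pm}$ of that cell. So $\Dtr$ contains no ball of radius $3q\delta$. By John's theorem, a convex body in $\R^q$ lies in the $q$-fold dilate of its largest inscribed ellipsoid. Thus $\Dtr$ lies in a slab of half-width $3q^2\delta$. The same is true if it has empty interior. Its $\delta$-neighbourhood therefore has volume at most $C_k\delta$.

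Return to the original coordinates. Since $w\le\delta w_i$ for $i\le q$, the $w$-neighbourhood of $\Dtr$ in $\R^q$ has volume at most $C_k\delta\,w_1\cdots w_q$. A maximal $2w$-separated subset of $\Dtr$ thus has at most $C_k\delta\prod_{i\le q}(w_i/w)$ points. Using a grid in the coordinates $q<i\le k$, we can cover $\Atr$ by at most $C_k\delta\prod_{i\le k}(w_i/w)$ balls of radius $C_kw$. Each ball meets a $j$-simplex in $j$-volume at most $C_kw^j$, for $j=k,k+1$. Consequently
\[
\cV_j(\Atr)\le C_k\delta\,w_1\cdots w_k\,w^{j-k}\quad(j=k,k+1),\qquad\text{and so}\qquad\Phi(\Atr)\le C_k\delta\rho^s .
\]
Fixing $\delta$ with $C_k\delta\le2^{-s}$ proves (a). Constants may depend on this $\delta$ from now on.

\paragraph{Proof of (b).}
Fix $\mu\in\mathcal M$, and let $\nu$ be the uniform density on its cell, so that $\mu\le C\nu$. Inside integrals over $y$ we abbreviate $z=\chi(\|x-y\|)$. The function $\chi$ is $C^1$ and non-decreasing, and $\max\{h,r/2\}\le\chi(r)\le\max\{h,r\}$.

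\emph{Step 1: an integral estimate.} Let $b(r)=\min\{r/r_*,r_*/r\}$ and $\Psi(r)=r^{-\gamma}b(r)^{-\kappa}$. We claim that
\begin{equation}\label{eq:int}
\int\Psi(z)\,\nu(y)\,dy\le C\rho^{-\gamma}\quad\text{for all }x\in\R^d .
\end{equation}
Let $r\ge h$. Then $r\ge w_i$ for all $i>q$, so
\[
\nu\{y:z\le r\}\le\prod_{i\le q}\min\Big\{1,\frac{2r}{\delta w_i}\Big\}\le C\prod_{i\le k}\min\Big\{1,\frac r{w_i}\Big\}\le C\min\Big\{1,\frac{r^kw^{s-k}}{\rho^s}\Big\}.
\]
If $s=\gamma$, the last minimum is at most $(r/\rho)^\gamma(w/r)^{\gamma-k}$. If $s>\gamma$, it is at most $\min\{1,(r/\rho)^s\}$. In both cases it is at most $(r/\rho)^\gamma b(r)^{2\kappa}$. Now split the integral according to $2^{l-1}h\le z<2^lh$, $l\ge1$. On each piece $\Psi$ varies by a bounded factor. The integral is therefore at most $C\rho^{-\gamma}\sum_lb(2^lh)^\kappa\le C\rho^{-\gamma}$, as claimed.

With $\zeta=(z/r_*)^\kappa$, define
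\[
\phi^\sharp(z)=-\gamma\phi(z)-z\phi'(z)=\kappa z^{-\gamma}\frac{\zeta}{(1+\zeta)^2},\qquad G(x)=\int\phi^\sharp(z)\,\mu(y)\,dy .
\]
We have $z^{-\gamma}\le\phi(z)\le2z^{-\gamma}$ and $(\kappa/4)z^{-\gamma}b(z)^\kappa\le\phi^\sharp(z)\le(\kappa/4) z^{-\gamma}$. It follows that $\phi'<0$ and
\begin{equation}\label{eq:dom}
\phi(z)+|z\phi'(z)|+\phi(z)^2/\phi^\sharp(z)\le C\Psi(z).
\end{equation}

\emph{Step 2: the mean.} Let $\theta\in M_\gamma(P)\cap T$. Write $\theta=u+\theta^\perp$, where $u$ is the projection of $\theta$ on $\R^q$. By the definition of $q$, we have $\|\theta^\perp\|\le h$.

Since $T$ is admissible and $w\le1$, we have $z\le\max\{h,2+2\sqrt{k+1}\}\le\Lambda$ for $x\in\B$ and $y\in T$. So the $C^1$ function
\[
g(x)=\int\Gamma(x-y)\mu(y)\,dy-\Lambda^{-\gamma}
\]
is non-negative on $\B$. Split $x-\theta=(x-y-\theta^\perp)+(y-u)$. As $\mu$ is $C^1$ with compact support, integration by parts in $y$ gives $\int\langle y-u,\nabla\Gamma(x-y)\rangle\mu(y)\,dy=S_{\mu,u}(x)$. For the other term, put $r=\|x-y\|$. The derivative $\chi'$ vanishes on $[0,h]$, and $\chi'(r)(r-h)=z$ for $r\ge3h$. Hence
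\[
\langle x-y-\theta^\perp,\nabla\Gamma(x-y)\rangle\le\phi'(z)\chi'(r)(r-h)\le z\phi'(z)+|z\phi'(z)|\,\mathbf 1\{r<3h\}.
\]
If $r<3h$ for some $y$ in the cell, then $x\in E$. Using \eqref{eq:int} and \eqref{eq:dom}, we obtain
\[
\cL_\theta g(x)\le S_{\mu,u}(x)-G(x)-\gamma\Lambda^{-\gamma}+C_1\rho^{-\gamma}\,\mathbf 1\{x\in E\},
\]
where $C_1=C_1(\gamma,s)$. Choose $\eta$ with $2\eta<2^{-\gamma}$ and $2\eta C_1\le\gamma\Lambda^{-\gamma}/2$. Since $P\cL_\theta g\ge0$ and $P(E)\le2\eta\rho^\gamma$,
\begin{equation}\label{eq:mean}
PS_{\mu,u}\ \ge\ \Delta_\mu:=PG+\gamma\Lambda^{-\gamma}/2 .
\end{equation}
Note that $\Delta_\mu$ does not depend on $\theta$.

\emph{Step 3: the fluctuations.} Let $\psi_i=w_i\,\partial_i\mu$ for $1\le i\le q$, and let $\psi_0=q\mu+\sum_{i=1}^q(y_i/w_i)\psi_i$. With $S^{(i)}(x)=\int\phi(z)\psi_i(y)\,dy$,
\begin{equation}\label{eq:affine}
S_{\mu,u}=S^{(0)}-\sum_{i=1}^q(u_i/w_i)\,S^{(i)},\qquad |u_i/w_i|\le1 .
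\end{equation}
The formula for $\mu$ gives $|\psi_i|\le C\nu\prod_l(1-\xi_l^2)_+$ for $0\le i\le q$. Hence $|\psi_i|\le C\nu$ and $\psi_i^2\le C\mu\nu$. By \eqref{eq:int}, \eqref{eq:dom} and the Cauchy--Schwarz inequality,
\[
|S^{(i)}|\le C\rho^{-\gamma},\qquad (S^{(i)})^2\le C\Big(\int\phi^\sharp(z)\,\mu\,dy\Big)\Big(\int\frac{\phi(z)^2}{\phi^\sharp(z)}\,\nu\,dy\Big)\le C\rho^{-\gamma}G .
\]
So $S^{(i)}$ has variance at most $C\rho^{-\gamma}\Delta_\mu$ under $P$. Bernstein's inequality gives
\[
\PP\Big(|(P_m-P)S^{(i)}|\ge\frac{\Delta_\mu}{q+1}\Big)\le2\exp(-cm\rho^\gamma\Delta_\mu),
\]
and $\Delta_\mu\ge\gamma\Lambda^{-\gamma}/2$. There are at most $C$ pairs $(\mu,i)$. Hence, with probability at least $1-Ce^{-cm\rho^\gamma}$, none of these deviations occurs. In that case \eqref{eq:mean} and \eqref{eq:affine} give $P_mS_{\mu,u}>0$ for all $\mu\in\mathcal M$ and all $\theta\in M_\gamma(P)\cap T$. Such $\theta$ also lie in $\B$, so they belong to $\Atr$. \qed

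\section{Proofs of Theorems~\ref{thm:valid} and~\ref{thm:size}}\label{app:main}
We may assume $n\ge C_0\log(e/\alpha)$, since otherwise the output is $\R^d$. Choose $\delta,\eta$ by Lemma~\ref{lem:trim}, and then $p$ by Lemma~\ref{lem:flat}.

\emph{The starting ball.} Consider the event
\begin{equation}\label{eq:pilot}
F(B(\widehat x,\widehat r))\ge1/4,\qquad\widehat r\le2\sigma(F),\qquad n_1\ge n/16,
\end{equation}
where $n_1$ is the number of $i>n_0$ with $X_i\in B(\widehat x,\widehat R)$.

For each $i\le n_0$, condition on $X_i$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality, with tolerance $1/24$, to the distances from $X_i$ to the other $n_0-1$ points. For $n_0\ge17$ we have $(n_0/3-1)/(n_0-1)\ge7/24$. So the first condition in \eqref{eq:pilot} fails with probability at most $2n_0e^{-(n_0-1)/288}$.

By Hoeffding's inequality, a fixed ball of radius $\sigma(F)$ and mass at least $1/2$ contains at least $n_0/3$ of the first $n_0$ points, except with probability $e^{-n_0/18}$. This gives the second condition. Given the first, the third fails with probability at most $e^{-n/64}$ by Chernoff's bound. Thus \eqref{eq:pilot} has probability at least $1-\alpha/2$ if $C_0$ is large.

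\emph{Coverage.} Condition on the first $n_0$ points and on which of the others are retained, and suppose that \eqref{eq:pilot} holds. By Lemma~\ref{lem:basic}(c), $M_\gamma(F)\subset B(\widehat x,\widehat R)$. This settles the case $\widehat R=0$. Otherwise the retained points are independent draws from a law $P$ on $\B$, and $J$ and the $m_\ell$ are fixed. By Lemma~\ref{lem:basic}(a), the set $M=(M_\gamma(F)-\widehat x)/\widehat R$ satisfies $M\subset M_\gamma(P)\cap T_0$.

At stage $\ell$, condition also on the earlier batches and suppose $M\subset T_\ell$. Write $m=m_\ell$ and $\rho=2^{-\ell}$. By Lemma~\ref{lem:flat}(b), the probability that we flatten and lose a point of $M$ is at most $Ce^{-c\eta m\rho^\gamma}$. If $P(E)\le2\eta\rho^\gamma$, the probability that we trim and lose a point of $M$ is at most $Ce^{-cm\rho^\gamma}$, by Lemma~\ref{lem:trim}(b). If $P(E)>2\eta\rho^\gamma$, the probability that we trim at all is at most $e^{-\eta m\rho^\gamma/4}$, by Chernoff's bound. The constants here do not depend on $C_0$. Hence the conditional probability that $M\not\subset T_J$ is at most
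\[
\sum_{\ell<J}C\exp(-c\,m_\ell2^{-\ell\gamma})\le C\sum_{i\ge1}(\alpha e^{-i})^{cC_0}\le\alpha/2
\]
for $C_0$ large. This proves Theorem~\ref{thm:valid}.

\emph{Size.} Suppose that \eqref{eq:pilot} holds and $\widehat R>0$. The schedule with $J+1$ stages needs at most $C2^{J\gamma}\log(e/\alpha)$ points. By maximality of $J$, this exceeds $n_1\ge n/16$, so $2^{-J}\le C\varepsilon_n^{1/\gamma}$. The output is a tube of size $\widehat R\,2^{-J}$ with $w_1\le2\widehat R$, and $\widehat R\le C\sigma(F)$. This proves \eqref{eq:size}.

A tube $T$ is within distance $w\le|T|_s$ of the span of its first $k$ axes. It is also covered by $\prod_{i\le k}\lceil w_i/w\rceil$ balls of radius $\sqrt{k+1}\,w$, so that
\begin{equation}\label{eq:content}
\cH^t(T)\le2^k(k+1)^{t/2}\,w_1\cdots w_k\,w^{t-k}\quad\text{for all }t>0 .
\end{equation}
For $t\ge s$ we have $w_1\cdots w_kw^{t-k}=|T|_s^s\,w^{t-s}\le|T|_s^t$. Taking $t=d$, the volume of $T$ is at most that of a ball of radius $2\sqrt{k+1}\,|T|_s$. This completes the proof of Theorem~\ref{thm:size}. \qed

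\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We begin with a general observation. Suppose that $P_*$ is a probability measure and $\epsilon\ge0$, and that for each $y\in K$ there is a law $F_y$ with
\begin{equation}\label{eq:minor}
y\in M_\gamma(F_y)\quad\text{and}\quad F_y\ge e^{-\epsilon}P_*\ \text{as measures}.
\end{equation}
Validity gives $\PP_{P_*}(y\notin\CS)\le\alpha e^{n\epsilon}$ for all $y\in K$. By Fubini's theorem and Markov's inequality, $\PP_{P_*}(\nu_K(\CS)\ge1/2)\ge1-2\alpha e^{n\epsilon}$. Using \eqref{eq:minor} again at $y=0$,
\begin{equation}\label{eq:device}
\PP_{F_0}\big(\nu_K(\CS)\ge1/2\big)\ge e^{-n\epsilon}-2\alpha .
\end{equation}
It remains to achieve \eqref{eq:minor} with $\epsilon=Cw_1\cdots w_kw^{\gamma-k}$.

Work in $\R^j$. Let $\Omega=[-3,3]^j$ and $\pi(x)=\max_i|x_i|/w_i$. For $y\in K$, put
\[
H_y(x)=\max\Big\{\operatorname{dist}(x,K),\ \frac w3\,\pi(x-y)\Big\},\qquad f_y=H_y^{\gamma-j}\,\mathbf 1_\Omega .
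\]
The function $H_y$ is convex and vanishes only at $y$, so $H_y(y+uv)/u$ is non-decreasing in $u>0$. Since $\gamma<j$ and $\Omega$ is convex, $u^{j-\gamma}f_y(y+uv)$ is non-increasing.

If $x\notin2K$, then $\pi(x)>2$, and
\[
\operatorname{dist}(x,K)\ge w(\pi(x)-1)\ge\frac w3(\pi(x)+1)\ge\frac w3\,\pi(x-y).
\]
So on $\Omega\setminus2K$, the function $f_y$ equals $\operatorname{dist}(x,K)^{\gamma-j}$ and does not depend on $y$. Its integral $I$ over this region is finite and satisfies $I\ge(6^j-4^j)(3\sqrt j)^{\gamma-j}$. Let $P_*$ be the law with density $f_y/I$ on $\Omega\setminus2K$. Since $2K\subset y+3K$,
\[
\int_{2K}f_y\le\int_{3K}\Big(\frac{w\pi(x)}3\Big)^{\gamma-j}dx=w^{\gamma-j}\,\mathrm{Vol}_j(3K)\int_0^1ju^{\gamma-1}du=\frac{j6^j}{\gamma}\,w_1\cdots w_k\,w^{\gamma-k}.
\]
Hence $\int f_y\le I(1+\epsilon)\le Ie^\epsilon$, with $\epsilon$ of the required form. Let $F_y$ have density proportional to $f_y$. By Lemma~\ref{lem:basic}(d), it satisfies \eqref{eq:minor}. \qed

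\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Constants in this section depend only on $(\gamma,t)$.

\emph{Upper bounds.} For $t\le k$, use the starting ball $B(\widehat x,\widehat R)$. Its analysis in Appendix~\ref{app:main} did not require $\gamma<d$. For $t>k$ we have $d\ge k+1>\gamma$, so Algorithm~\ref{alg:main} applies. Take $s=\gamma$ if $\gamma$ is not an integer, and $s=\min\{t,k+1\}$ otherwise. If $t>\gamma$, then $t\ge s$, and \eqref{eq:size} and \eqref{eq:content} give $\cH^t(\CS)\le C\varepsilon_n^{t/\gamma}$. If $k<t\le\gamma$, then $s=\gamma$, and with $\beta=\beta(t)\in(0,1]$,
\[
w_1\cdots w_k\,w^{t-k}=(w_1\cdots w_k)^{1-\beta}(w_1\cdots w_k\,w^{\gamma-k})^{\beta}\le C\varepsilon_n^{\beta}.
\]

\emph{Lower bounds.} We use the mass distribution principle: if $\nu_K(B(x,r))\le r^t/a$ for all balls, then $\cH^t(A)\ge a\,\nu_K(A)$. For a box with half-widths $w_1,\dots,w_j$, we have $\nu_K(B(x,r))\le\prod_{i\le j}\min\{1,r/w_i\}$. Let $j=\lceil t\rceil\le d$, and let $c_1$ be a small constant.
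\begin{itemize}
\item If $t\le k$, take $K=[-1,1]^j$, so that $a=1$. Since $j\le\gamma$, Lemma~\ref{lem:basic}(d) shows that every point of $K$ is a mode of $\nu_K$. Thus \eqref{eq:minor} holds with $F_y=P_*=\nu_K$ and $\epsilon=0$.
\item If $k<t\le\gamma$, then $j=k+1$. In Theorem~\ref{thm:lower}, take $w_1=\dots=w_k=1$ and $w^{\gamma-k}=c_1\varepsilon_n$. Then $\nu_K(B(x,r))\le r^k(r/w)^{t-k}$, so $a=w^{t-k}$.
\item If $t>\gamma$, take all $w_i=w$ in Theorem~\ref{thm:lower}, with $w^\gamma=c_1\varepsilon_n$. Then $a=w^t$.
\end{itemize}
In each case $a=(c_1\varepsilon_n)^{\beta(t)}$. For $c_1$ small, $e^{-n\epsilon}\ge(\alpha/e)^{1/4}\ge\sqrt\alpha>3\alpha$, because $\alpha\le1/10$. By \eqref{eq:device}, every valid set has $\cH^t(\CS)\ge a/2$ with probability strictly greater than $\alpha$ under $F_0$. Shrinking the whole construction by the factor $3\sqrt j$ makes $\sigma(F_0)\le1$ and changes only the constant. \qed

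\begin{proof}[Proof of Remark~\ref{rem:unique}]
Let $R_y$ be the law of $y+U^{1/\gamma'}Z$, where $\gamma'=\min\{\gamma,1/2\}$ and $Z$ is uniform on the unit sphere of $\R^j$. Replace $F_y$ by $F_y'=(1-\lambda)F_y+\lambda R_y$. Then \eqref{eq:minor} still holds, with a change in $\epsilon$ that vanishes as $\lambda\downarrow0$. The law $F_y'$ is absolutely continuous when $j=d$.

Suppose that $F_y'$ had a second mode $y'$. By the definition of $\gamma$-unimodality, for $u\in[1/2,1]$ and $r\le1$,
\[
F_y'\big(B(y'+u(y-y'),r)\big)\ge u^\gamma F_y'(B(y,r))\ge2^{-\gamma}\lambda\sqrt r .
\]
Among these balls we can choose a disjoint family whose number is of order $\|y-y'\|/r$. Their total mass exceeds one for small $r$, which is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:radial}}\label{app:radial}
Let $\epsilon=1/(20n)$ and $X=Y(\cos\varphi,\sin\varphi)$, where $Y$ and $\varphi$ are independent and uniform on $[-1,1]$ and $[-\epsilon,\epsilon]$ respectively. The law $F$ of $X$ is absolutely continuous. It is $1$-unimodal about $0$ by \eqref{eq:rep}, and hence $\gamma$-unimodal.

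Fix $\theta\in K=[-1/2,1/2]\times[-\epsilon,\epsilon]$ and condition on $\varphi$. Let $a=\theta_1\cos\varphi+\theta_2\sin\varphi\in[-1,1]$, and let $b\le2\epsilon$ be the distance from $\theta$ to the line that carries $X$. Then
\[
\|X-\theta\|=\sqrt{W^2+b^2},\qquad W=|Y-a| .
\]
The conditional density of $W$ is $\frac12(\mathbf 1_{[0,1-a]}+\mathbf 1_{[0,1+a]})$. The map $x\mapsto\sqrt{x^2+b^2}$ has derivative at most one. So the image under it of Lebesgue measure on $[0,l]$ has density at least one on $[b,l]$. The conditional laws of $W$ and $\|X-\theta\|$ are therefore within $b\le2\epsilon$ in total variation. The same bound holds for the unconditional laws of $W^\gamma$ and $\|X-\theta\|^\gamma$.

The variable $W$ has a non-increasing density on $(0,\infty)$, and so does $W^\gamma$ because $\gamma\ge1$. Thus $\mathcal A$ covers $0$ with probability at least $1-\alpha$ when applied to $n$ independent copies of $W^\gamma$. It follows that
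\[
\PP_F\big(\theta\notin\CS^{\mathrm{rad}}\big)\le\alpha+2n\epsilon\le1/5\quad\text{for all }\theta\in K .
\]
By Fubini's theorem and Markov's inequality, $\CS^{\mathrm{rad}}$ contains at least half of $K$ with probability at least $3/5$. The area of $K$ is $1/(10n)$, which gives the result. \qed

\end{document}
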